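\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\MDS}{\operatorname{MDS}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Piv}{\operatorname{Piv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bad}{\operatorname{bad}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\eps}{\varepsilon}

\title{Random Puncturings of Every Linear Code of Large Distance\\ are Nearly Higher Order MDS}
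\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code is $\MDS(\ell)$ if any $\ell$ subspaces spanned by columns of its generator matrix intersect as they would for a generic matrix. Brakensiek, Gopi and Makam introduced these codes to describe maximally recoverable (MR) tensor codes, and they also govern optimal list decoding. Random puncturings of Reed--Solomon and other algebraic codes are known to have this property, exactly or approximately. We show that for the approximate property, distance alone is enough.

For every $\ell$ and $\eps>0$ there is a constant $\eta>0$, independent of the field, with the following property. Take \emph{any} linear code of dimension $k$ and relative distance at least $1-\eta$, and keep $n$ random coordinates, where $k\le(1-\eps)n$ and $n$ is large in terms of $\ell$ and $\eps$. Then, except with exponentially small probability:
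(i) every $\ell$-wise intersection of column spans has dimension within $\eps n$ of the generic one;
(ii) the tensor product with a parity check code of length $\ell$ corrects every erasure pattern corrected by an MR tensor code with $\lceil\eps n\rceil$ fewer parity checks per row;
(iii) the code is within $\eps$ of the generalized Singleton bound for list size $\ell$.
In particular, random puncturings of every linear code of relative distance at least $1-\exp(-\widetilde O(\eps^{-5}))$ are $\eps$-close to list-decoding capacity with list size $O(1/\eps)$. This proves a relaxed form of a conjecture of Brakensiek, Dhar and Gopi; we do not settle its exact form. The proof is elementary and does not use the GM-MDS theorem.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A tensor code stores data in an $m\times n$ array whose columns lie in one linear code and whose rows lie in another. If there are $a$ parity checks per column and $b$ per row, it is called an $(m,n,a,b)$-tensor code. It is \emph{maximally recoverable} (MR) if it corrects every erasure pattern that some code with these parameters corrects~\cite{GHKSWY}.

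Brakensiek, Gopi and Makam~\cite{BGM22} determined what this requires of the row code when $a=1$. For a $k\times n$ matrix $V$ and $A\subseteq[n]$, write $V_A$ for the span of the columns indexed by $A$. Let $\widetilde V$ be a generic $k\times n$ matrix, that is, one whose entries are independent indeterminates. The code generated by $V$ is $\MDS(\ell)$ if
\[
\dim(V_{A_1}\cap\dots\cap V_{A_\ell})=\dim(\widetilde V_{A_1}\cap\dots\cap\widetilde V_{A_\ell})
\qquad\text{for all }A_1,\dots,A_\ell\subseteq[n].
\]
They proved that the product of a parity check code of length $m$ with a row code is MR exactly when the row code is $\MDS(m)$. They later showed that the duals of these codes are the optimally list-decodable linear codes~\cite{BGM23}, in the sense of Shangguan and Tamo~\cite{ST20} and Roth~\cite{Roth22}.

For $\ell=2$ the definition says only that the code has optimal distance. For $\ell\ge3$ it is strictly stronger~\cite{BGM22}, and an MDS code can miss it by a wide margin. For example, let $3\mid k$ and take the Reed--Solomon code of dimension $k$ on $2k$ distinct $2k$-th roots of unity. The function $x^{2k/3}$ has three fibers $A_1,A_2,A_3$ on these points. The annihilators of the spaces $V_{A_i}$ add up to
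\[
\{g+x^{2k/3}h:\deg g,\deg h<k/3\}.
\]
So $V_{A_1}\cap V_{A_2}\cap V_{A_3}$ has dimension $k/3$, while the generic intersection is zero.

A standard way to destroy such coincidences is to start from a longer \emph{mother code} and keep a random subset of its coordinates. This is known to work for polynomial and algebraic-geometric (AG) mother codes, by arguments that depend on their algebraic structure. We ask whether that structure is needed.

\begin{question}\label{q:main}
Suppose all we know about a linear code is that it is MDS and long, or merely that its relative distance is close to $1$. Must its random puncturings behave like higher order MDS codes? Do they give nearly MR tensor codes, and do they achieve list-decoding capacity?
\end{question}

We answer this affirmatively, up to an arbitrarily small constant slack.

\subsection{Previous work}

\paragraph{Lower bounds:} The exact property is expensive. Field size lower bounds were proved in~\cite{BGM22}, and Brakensiek, Dhar and Gopi~\cite{BDG23} showed that an $(n,k)$-$\MDS(3)$ code needs a field of size at least $\binom{n-2}{k-1}-1$. At constant rate this is exponential in $n$, so results over small fields must allow some slack. See~\cite{BG26} for a survey.

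\paragraph{Algebraic mother codes:} Generic Reed--Solomon codes are $\MDS(\ell)$ for all $\ell$~\cite{BGM23}, as a consequence of the GM-MDS theorem~\cite{Lov18,YH19}. Guo and Zhang~\cite{GZ23} and Alrabiah, Guruswami and Li~\cite{AGL24a} built on this to show that randomly punctured Reed--Solomon codes achieve list-decoding capacity over fields of quadratic and linear size, respectively. The GM-MDS theorem was extended in~\cite{BDG24} to columns drawn from one irreducible variety. Brakensiek, Dhar, Gopi and Zhang~\cite{BDGZ24} then obtained relaxed higher order MDS codes and capacity-achieving codes by puncturing AG codes. Levi, Mosheiff and Shagrithaya~\cite{LMS25} treated general local properties of random Reed--Solomon codes, using linear algebra over $\F(X)$.

\paragraph{Arbitrary mother codes:} Rudra and Wootters~\cite{RW14} showed that distance alone takes random puncturings beyond the Johnson bound in the high-noise regime. Their rate was improved by Ferber, Kwan and Sauermann~\cite{FKS22}, and by Goldberg, Shangguan and Tamo~\cite{GST23}. The latter approach rate $\alpha/(2-\alpha)$ at decoding radius $1-\alpha$, whereas capacity is $\alpha$.

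Guruswami and Mosheiff~\cite{GM22} do reach capacity, for mother codes of low bias, or of relative distance within $q^{-\Omega(L)}$ of the Plotkin limit $1-1/q$. Here $q$ is the field size and $L$ is the list size. This is much stronger than asking for distance $1-\eta$ with $\eta$ independent of $q$, and Reed--Solomon codes do not satisfy it.

Brakensiek, Dhar and Gopi~\cite{BDG24} conjectured that a random puncturing of \emph{any} sufficiently long MDS code is higher order MDS. This is known as the ultimate GM-MDS conjecture, and a rank-metric analogue is studied in~\cite{MRD26}.

\paragraph{Random erasures:} Pfister, Sprumont and Z\'emor~\cite{PSZ26} recently showed that tensor products preserve the property of approaching capacity on the erasure channel. That concerns a random erasure pattern. Our guarantees hold for all patterns at once.

\subsection{Our Contributions}

Let $D\subseteq\F^N$ be a linear code of dimension $k\ge1$ over an arbitrary field, with a fixed generator matrix. Choose $n$ of its $N$ columns uniformly at random, either with or without replacement, and let $V$ be the resulting $k\times n$ matrix. The code $C$ generated by $V$ is a \emph{random puncturing} of $D$. The following hypothesis is used in all of our results on codes.

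\begin{definition}\label{def:adm}
For an integer $r\ge1$ and $\eps\in(0,1)$, put
\[
\eta_0(r,\eps)=\exp\Big(-\frac{512\,r^3}{\eps^2}\ln\frac{8r}{\eps}\Big),
\qquad n_0(r,\eps)=\frac{4096\,r^5}{\eps^4}.
\]
A random puncturing is \emph{$(r,\eps)$-admissible} if $D$ has relative distance at least $1-\eta_0(r,\eps)$, $n\ge n_0(r,\eps)$, and $k\le(1-\eps)n$.
\end{definition}

The constant $\eta_0$ does not depend on the field, on $k$, or on $n$. For instance, every MDS code of length $N\ge k/\eta_0$ has the required distance.

\begin{theorem}[Higher order MDS]\label{thm:mds}
Let $\ell\ge2$ and let $C$ be an $(\ell,\eps)$-admissible random puncturing. With probability at least $1-2^{-n}$, the code $C$ has dimension $k$ and, for all $A_1,\dots,A_\ell\subseteq[n]$,
\[
\big|\dim(V_{A_1}\cap\dots\cap V_{A_\ell})-\dim(\widetilde V_{A_1}\cap\dots\cap\widetilde V_{A_\ell})\big|\le\eps n .
\]
\end{theorem}

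For tensor codes the slack can be moved into the redundancy, so that recovery is exact. The column code is arbitrary, and in particular $a>1$ is allowed.

\begin{theorem}[Tensor codes]\label{thm:tensor}
Fix a nonzero linear code $C_\col\subseteq\F^m$ and let $C$ be an $(m,\eps)$-admissible random puncturing. With probability at least $1-2^{-n}$, the code $C$ has dimension $k$ and the following holds. If an erasure pattern is corrected by $C_\col\otimes C'$ for some linear code $C'$ of length $n$ and dimension at least $k+\eps n$ over an extension of $\F$, then it is corrected by $C_\col\otimes C$.
\end{theorem}

Take $C_\col$ to be the parity check code and $C'$ to be generic, and let $b=n-k$. Then $C_\col\otimes C$ is an $(m,n,1,b)$-tensor code which corrects everything that an $(m,n,1,b-\lceil\eps n\rceil)$-MR tensor code corrects.

\begin{theorem}[List decoding]\label{thm:ld}
Let $L\ge1$ and let $C$ be an $(L,\eps)$-admissible random puncturing. With probability at least $1-2^{-n}$, the code $C$ has dimension $k$ and, for every $y\in\F^n$ and all distinct $c_0,\dots,c_L\in C$, the Hamming distances satisfy
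\[
\frac1{L+1}\sum_{i=0}^L\dist(c_i,y)\ \ge\ \frac{L}{L+1}\,(n-k-\eps n).
\]
\end{theorem}

Without the term $\eps n$, the right side is the generalized Singleton bound~\cite{ST20}. For $L=\lceil1/\eps\rceil$, the theorem says that $C$ is list decodable up to relative radius $1-k/n-2\eps$ with list size $L$. So capacity is achieved from distance alone. The same is true for list recovery.

\begin{theorem}[List recovery]\label{thm:lr}
Let $s\ge1$ be an integer, let $L=\big\lfloor(2s/\eps)^{1+(2/\eps)\ln(s/\eps)}\big\rfloor$, and let $C$ be an $(L,\eps)$-admissible random puncturing. With probability at least $1-2^{-n}$, the code $C$ has dimension $k$ and the following holds. For all $Y_1,\dots,Y_n\subseteq\F$ of size at most $s$, at most $L$ codewords have their $j$-th symbol in $Y_j$ for $k+2\eps n$ or more indices $j$.
\end{theorem}

\paragraph{Comparison with known cases.} For Reed--Solomon and AG mother codes, Theorem~\ref{thm:ld} recovers capacity over fields of linear and of constant size. Our dependence on $L$ and $\eps$ is worse than the $2^{O(L/\eps)}$ of~\cite{AGL24a,BDGZ24}. The gain is that the mother code is now unrestricted. It may be chosen for other virtues that survive puncturing, such as having an encoding circuit of linear size~\cite{DI14}.

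An exponential dependence on $1/\eps$ cannot be avoided. Linear codes of relative distance $1-2/q$ exist over $\F_q$ in every dimension. On the other hand, for fixed $L\ge2$ and fixed rate in $(0,1)$, long codes within $\eps$ of the generalized Singleton bound need $q\ge2^{\Omega(1/\eps)}$~\cite{AGL24b}.

\paragraph{The rank theorem.} All four theorems come from one statement about sums $\sum_jv_j\otimes W_j$. This is the form in which correctability is expressed in~\cite{BGM22}. A \emph{configuration} in a finite-dimensional space $M$ is a tuple $W=(W_1,\dots,W_n)$ of subspaces of $M$. For real $\kappa>0$ define
\begin{equation}\label{eq:rho}
\rho_\kappa(W)=\min_{Q\subseteq M}\Big(\kappa\dim Q+\sum_{j=1}^n\big(\dim W_j-\dim(W_j\cap Q)\big)\Big),
\end{equation}
where $Q$ ranges over subspaces. For all $v_1,\dots,v_n\in\F^k$, the dimension of $\sum_jv_j\otimes W_j$ is at most $\rho_k(W)$ (Proposition~\ref{prop:upper}).

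Call a finitely supported distribution on $\F^k$ \emph{$\eta$-spread} if every proper subspace has probability at most $\eta$. A uniformly random column of a generator matrix is $\eta$-spread exactly when the code has relative distance at least $1-\eta$.

\begin{theorem}[Rank theorem]\label{thm:rank}
Let $r\ge1$ be an integer, $0<\delta\le1/(4r)$, $n\ge r/\delta^4$, $1\le k\le n$ and $0<\eta<1$. Let $W=(W_1,\dots,W_n)$ be a configuration in a space of dimension at most $r$. If $v_1,\dots,v_n$ are independent samples from an $\eta$-spread distribution on $\F^k$, then
\[
\Pr\Big[\dim\sum_{j=1}^nv_j\otimes W_j<\rho_k(W)-4r\delta n\Big]\le\big(\delta^{-5r}\eta^{\delta^2}\big)^n .
\]
\end{theorem}

\subsection{Proof Overview}

\paragraph{The obstacle.} If every $W_j$ is a line, the relevant minors are linear in each $v_j$, and distance is exactly what a Schwartz--Zippel argument needs. In general a minor has degree up to $\dim W_j$ in $v_j$. Distance says nothing about such polynomials: all columns of the mother code may lie on a quadric. We therefore avoid minors altogether.

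\paragraph{The redundant part.} Let $U_j\subseteq W_j$ consist of those $w$ for which $v_j\otimes w$ is already spanned by the other summands, and let $\cT=\sum_jv_j\otimes U_j$. The rank is exactly $\dim\cT+\sum_j\dim(W_j/U_j)$. Suppose that $\cT$ meets each $\F^k\otimes W_j$ in dimension about $k\dim U_j$ or more. Then a filtration argument bounds the rank below by about $\rho_k(W)$.

To obtain so large an intersection, we replace $v_j$ by other columns of the mother code. If more than an $\eta$ fraction of them behave like $v_j$, then these include a basis of $\F^k$. Each basis vector contributes $\dim U_j$ dimensions. This is the only use of distance in the rank theorem.

\paragraph{Pivots.} The dimensions found in this way lie in the span of the other summands, but they need not lie in $\cT$. They leave $\cT$ only through \emph{pivots}, the summands whose removal shrinks $U_j$. After a small random fraction of the summands is deleted, a typical index has boundedly many pivots. Different replacements for $v_j$ may have different pivots. However, a constant fraction of them have all their pivots in one small set, and a constant fraction still contains a basis.

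\paragraph{Large deviations.} The preceding steps are deterministic. They show that if the rank is low, then in a random order a linear number of the $v_j$ fall into small sets determined by their predecessors. This is unlikely enough to survive a union bound over all erasure or agreement patterns.

\paragraph{Sources of the ideas.} Minima of the form~\eqref{eq:rho} go back to Lov\'asz~\cite{Lov77}, and they appear in coding theory in~\cite{BGM23,LMS25,BCDZ25a}. The filtration argument is standard. Pivots are counted with the Margulis--Russo formula, as in work on the erasure channel~\cite{KKMPSU17}. Confining them to a small set is the cell sampling trick from data structure lower bounds~\cite{PTW10}. Forcing many unlikely steps is the strategy of~\cite{GZ23,AGL24a}. What is new here is the use of the redundant part and its pivots in place of algebraic structure.

\subsection{Open Questions}

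We do not prove the conjecture of~\cite{BDG24} in its exact form. Since $\eps$ may depend on $n$, Theorem~\ref{thm:mds} gives error $O_\ell(n^{3/4})$ at any fixed rate below $1$ when the MDS mother code is long enough. The conjecture asks for error zero.

\begin{question}
Can the error in Theorem~\ref{thm:mds} be removed when the relative distance of the mother code is sufficiently close to $1$ in terms of $n$ and $\ell$?
\end{question}

\begin{question}
Does Theorem~\ref{thm:ld} hold with $\eta_0=2^{-O(L/\eps)}$, as it does for Reed--Solomon mother codes?
\end{question}

\subsection*{Organization}

Section~\ref{sec:prelim} collects linear algebra about configurations. Section~\ref{sec:rank} proves the rank theorem. Section~\ref{sec:span} upgrades it to exact spanning when there is slack. Section~\ref{sec:mds} treats higher order MDS codes and tensor codes, and Section~\ref{sec:list} treats list decoding and list recovery.

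\section{Preliminaries}\label{sec:prelim}

We write $x^+=\max\{x,0\}$. Given a configuration $W$ in $M$ and vectors $v_1,\dots,v_n\in\F^k$, put $d_j=\dim W_j$ and
\[
\cS_J=\sum_{j\in J}v_j\otimes W_j\ \subseteq\ \F^k\otimes M\qquad(J\subseteq[n]).
\]
We write $\cS(W)$ for $\cS_{[n]}$ when several configurations are involved.

\begin{proposition}\label{prop:upper}
We always have $\dim\cS_{[n]}\le\rho_k(W)$. This remains true if the $v_j$ have entries in an extension of $\F$ and spans are taken over that extension.
\end{proposition}

\begin{proof}
For any $Q\subseteq M$, the space $\F^k\otimes Q$ has dimension $k\dim Q$. Modulo this space, $v_j\otimes W_j$ has dimension at most $d_j-\dim(W_j\cap Q)$. Neither bound changes when scalars are extended.
\end{proof}

The next lemma shows that the minimum in~\eqref{eq:rho} cannot be lowered by using arbitrary subspaces of $\F^k\otimes M$ in place of those of the form $\F^k\otimes Q$.

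\begin{lemma}\label{lem:flag}
For every subspace $\cT\subseteq\F^k\otimes M$,
\[
\dim\cT+\sum_{j=1}^n\Big(d_j-\frac1k\dim\big(\cT\cap(\F^k\otimes W_j)\big)\Big)\ \ge\ \rho_k(W).
\]
\end{lemma}

\begin{proof}
Identify $\F^k\otimes M$ with $M^k$. For $i\in[k]$ let
\[
Q_i=\{x_i:(x_1,\dots,x_k)\in\cT,\ x_1=\dots=x_{i-1}=0\}.
\]
Then $\dim\cT=\sum_i\dim Q_i$. The same construction applied to $\cT\cap(\F^k\otimes W_j)$ gives subspaces of $Q_i\cap W_j$, so
\[
\dim\big(\cT\cap(\F^k\otimes W_j)\big)\le\sum_i\dim(Q_i\cap W_j).
\]
The left side of the lemma is therefore at least
\[
\frac1k\sum_{i=1}^k\Big(k\dim Q_i+\sum_{j=1}^n\big(d_j-\dim(Q_i\cap W_j)\big)\Big)\ge\rho_k(W).\qedhere
\]
\end{proof}

\begin{definition}
A configuration $W$ in $M$ is \emph{$\kappa$-spanning} if
\[
\sum_j\big(d_j-\dim(W_j\cap Q)\big)\ge\kappa\dim(M/Q)\qquad\text{for every subspace }Q\subseteq M.
\]
Equivalently, $\rho_\kappa(W)=\kappa\dim M$. It is \emph{$\kappa$-sparse} if $\sum_j\dim(W_j\cap Q)\le\kappa\dim Q$ for every subspace $Q\subseteq M$.
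\end{definition}

For each $W$ and $\kappa$, fix a minimizer $Q_\kappa(W)$ in~\eqref{eq:rho} of largest dimension. If $W$ is $\kappa$-spanning then $Q_\kappa(W)=M$.

\begin{lemma}\label{lem:split}
Let $Q_*=Q_\kappa(W)$. Then $(W_j\cap Q_*)_j$ is $\kappa$-spanning in $Q_*$, and the images $\overline W_j$ of the $W_j$ in $M/Q_*$ form a $\kappa$-sparse configuration.
\end{lemma}

\begin{proof}
Minimality says that for every subspace $Q$,
\[
\sum_j\big(\dim(W_j\cap Q)-\dim(W_j\cap Q_*)\big)\le\kappa(\dim Q-\dim Q_*).
\]
For $Q\subseteq Q_*$ this is the first claim. For $Q\supseteq Q_*$ we have $(W_j+Q_*)\cap Q=(W_j\cap Q)+Q_*$. So the $j$-th term equals $\dim(\overline W_j\cap(Q/Q_*))$, which gives the second claim.
\end{proof}

\section{The rank theorem}\label{sec:rank}

Throughout this section we use the notation of Theorem~\ref{thm:rank}, and $\mu$ denotes the $\eta$-spread distribution. If $k\le4\delta n$, then $\rho_k(W)\le kr\le4r\delta n$ and there is nothing to prove. So assume $k>4\delta n$. Set
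\[
\Delta=\lceil r/\delta^2\rceil\le2r/\delta^2,\qquad\gamma=\eta\,\delta^{-2\Delta}.
\]
Since $n\ge r/\delta^4$, we have
\begin{equation}\label{eq:size}
\delta k>4\delta^2n\ge2\Delta .
\end{equation}
Until Section~\ref{sec:prob}, the vectors $v_1,\dots,v_n$ are fixed and arbitrary.

\subsection{The redundant part and its pivots}

For $j\in[n]$, $J\subseteq[n]\setminus\{j\}$ and any $x\in\F^k$, define
\begin{align*}
U_j(J,x)&=\{w\in W_j:x\otimes w\in\cS_J\},\\
\Piv_j(J,x)&=\{i\in J:U_j(J\setminus\{i\},x)\ne U_j(J,x)\}.
\end{align*}
The subspace $U_j(J,x)$ grows with $J$. For $J\subseteq[n]$, the \emph{redundant part} of $\cS_J$ is
\[
\cT_J=\sum_{i\in J}v_i\otimes U_i(J\setminus\{i\},v_i).
\]
It also grows with $J$. For every $j\in[n]$, whether or not it belongs to $J$, put
\[
u_j(J)=\dim U_j(J\setminus\{j\},v_j).
\]

\begin{lemma}\label{lem:redundant}
Let $J\subseteq[n]$.
\begin{enumerate}
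\item $\dim\cS_J=\dim\cT_J+\sum_{j\in J}(d_j-u_j(J))$.
\item If $j\notin J$, $x\in\F^k$ and $P=\Piv_j(J,x)$, then $x\otimes U_j(J,x)\subseteq\cT_J+\cS_P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in J$ abbreviate $U_i=U_i(J\setminus\{i\},v_i)$.

(1) Consider the surjection $\bigoplus_{i\in J}W_i\to\cS_J$ that sends $(w_i)$ to $\sum_iv_i\otimes w_i$. If $(w_i)$ is in its kernel, then $v_i\otimes w_i\in\cS_{J\setminus\{i\}}$ for each $i$. So the kernel is contained in $\bigoplus_iU_i$, whose image is $\cT_J$. Hence $\cS_J/\cT_J\cong\bigoplus_iW_i/U_i$.

(2) Let $w\in U_j(J,x)$ and write $x\otimes w=\sum_{i\in J}v_i\otimes w_i$ with $w_i\in W_i$. Take $i\in J\setminus P$. Then $x\otimes w\in\cS_{J\setminus\{i\}}$ by the definition of $P$. Subtracting the other terms of the sum shows that $v_i\otimes w_i\in\cS_{J\setminus\{i\}}$. Thus $w_i\in U_i$, and $v_i\otimes w_i\in\cT_J$. The terms with $i\in P$ lie in $\cS_P$.
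\end{proof}

\subsection{Using the distance of the mother code}

For $j\notin J$ and $0\le u\le r$, define the class
\[
\cC_j(J,u)=\{x\in\F^k:\dim U_j(J,x)=u,\ |\Piv_j(J,x)|\le\Delta\}.
\]

\begin{definition}
A vector $x$ is \emph{rare} for $(j,J)$ if it belongs to a class $\cC_j(J,u)$ with $\mu(\cC_j(J,u))\le\gamma$.
\end{definition}

The set of rare vectors for $(j,J)$ is determined by $(v_i)_{i\in J}$, and its measure is at most $(r+1)\gamma$. We now show that a class of larger measure forces the redundant part to be large.

\begin{lemma}\label{lem:sampling}
If $j\notin J$ and $\mu(\cC_j(J,u))>\gamma$, then
\[
\dim\big(\cT_J\cap(\F^k\otimes W_j)\big)\ge k(u-r\delta).
\]
\end{lemma}

\begin{proof}
Let $B$ be a uniformly random subset of $[n]$ of size $t=\lfloor\delta k\rfloor$. By~\eqref{eq:size}, a fixed set of size at most $\Delta$ is contained in $B$ with probability at least
\[
\Big(\frac{t-\Delta+1}{n}\Big)^\Delta\ge\Big(\frac{\delta k}{2n}\Big)^\Delta\ge\delta^{2\Delta}.
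\]
By averaging, there is a choice of $B$ for which
\[
X=\{x\in\cC_j(J,u):\Piv_j(J,x)\subseteq B\}
\]
has $\mu(X)>\gamma\delta^{2\Delta}=\eta$. As $\mu$ is $\eta$-spread, $X$ contains a basis $x_1,\dots,x_k$ of $\F^k$. Consider
\[
Z=\sum_{i=1}^kx_i\otimes U_j(J,x_i)\ \subseteq\ \F^k\otimes W_j .
\]
The sum is direct because the $x_i$ are independent, so $\dim Z=ku$. By Lemma~\ref{lem:redundant}(2), $Z\subseteq\cT_J+\cS_B$. Since $\dim\cS_B\le rt\le r\delta k$, we get $\dim(Z\cap\cT_J)\ge ku-r\delta k$.
\end{proof}

\subsection{Low rank forces many rare vectors}

For a linear order $\pi$ on $[n]$, let $N_\pi$ be the number of indices $j$ such that $v_j$ is rare for $(j,\{i:i<_\pi j\})$. Let $\overline N$ be the average of $N_\pi$ over all orders.

\begin{proposition}\label{prop:det}
If $\overline N\le\delta^2n$, then $\dim\cS_{[n]}\ge\rho_k(W)-4r\delta n$.
\end{proposition}

\begin{proof}
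For $J\subseteq[n]$, call $j\in[n]$ \emph{bad} if $|\Piv_j(J\setminus\{j\},v_j)|>\Delta$, or if $v_j$ is rare for $(j,J\setminus\{j\})$. Let $\bad(J)$ be the number of bad indices.

If $j$ is not bad, then $v_j$ lies in $\cC_j(J\setminus\{j\},u_j(J))$, and this class has measure greater than $\gamma$. Lemma~\ref{lem:sampling} and the inclusion $\cT_{J\setminus\{j\}}\subseteq\cT_J$ give
\[
\frac1k\dim\big(\cT_J\cap(\F^k\otimes W_j)\big)\ge u_j(J)-r\delta .
\]
If $j$ is bad, the left side is still at least $0\ge u_j(J)-r$. Applying Lemma~\ref{lem:flag} to $\cT_J$, we obtain
\begin{equation}\label{eq:everyJ}
\dim\cT_J+\sum_{j=1}^n\big(d_j-u_j(J)\big)\ge\rho_k(W)-r\delta n-r\bad(J).
\end{equation}

Let $J_p$ contain each index independently with probability $p\in[1-\delta,1]$. The number $u_j(J_p)$ depends only on $J_p\setminus\{j\}$, so it is independent of the event $j\in J_p$. By Lemma~\ref{lem:redundant}(1),
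\[
\dim\cS_{[n]}\ge\E\dim\cS_{J_p}=\E\dim\cT_{J_p}+p\sum_{j=1}^n\E\big[d_j-u_j(J_p)\big].
\]
The last sum is at most $rn$, so replacing the factor $p$ by $1$ changes the right side by at most $r\delta n$. With~\eqref{eq:everyJ} this gives
\begin{equation}\label{eq:everyp}
\dim\cS_{[n]}\ge\rho_k(W)-2r\delta n-r\,\E\bad(J_p)\qquad\text{for all }p\in[1-\delta,1].
\end{equation}
It remains to find $p$ in this interval with $\E\bad(J_p)\le2\delta n$. We bound the two kinds of bad indices on average over $p\in[0,1]$.

\emph{Many pivots.} Fix $j$, and for $J\subseteq[n]\setminus\{j\}$ let $g(J)=\dim U_j(J,v_j)$. This function is increasing, integer valued, and between $0$ and $r$. Write $J=J_p\setminus\{j\}$. Differentiating the multilinear extension of $g$ gives the Margulis--Russo formula
\[
\frac{d}{dp}\E\,g(J)=\sum_{i\ne j}\E\big[g(J\cup\{i\})-g(J\setminus\{i\})\big].
\]
Every difference is nonnegative, and it is at least $1$ when $i\in\Piv_j(J,v_j)$. Hence
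\[
\int_0^1\E|\Piv_j(J,v_j)|\,dp\le r.
\]
By Markov's inequality,
\[
\sum_{j=1}^n\int_0^1\Pr\big[|\Piv_j(J_p\setminus\{j\},v_j)|>\Delta\big]\,dp\le\frac{rn}{\Delta}\le\delta^2n .
\]

\emph{Rare vectors.} Generate a uniformly random order from independent uniform times $\tau_1,\dots,\tau_n\in[0,1]$. Given $\tau_j=p$, the set of predecessors of $j$ is distributed as $J_p\setminus\{j\}$. Therefore
\[
\sum_{j=1}^n\int_0^1\Pr\big[v_j\text{ is rare for }(j,J_p\setminus\{j\})\big]\,dp=\overline N\le\delta^2n .
\]

Adding the two bounds gives $\int_0^1\E\bad(J_p)\,dp\le2\delta^2n$. So some $p\in[1-\delta,1]$ has $\E\bad(J_p)\le2\delta n$, and~\eqref{eq:everyp} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}\label{sec:prob}

\begin{proof}
Now let $v_1,\dots,v_n$ be independent samples from $\mu$, and put $\beta=(r+1)\gamma$. We claim that
\begin{equation}\label{eq:tail}
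\Pr[\overline N>\delta^2n]\le2^n\beta^{\delta^2n}.
\end{equation}
This is trivial if $\beta\ge1$, so assume $\beta<1$. Fix an order $\pi$ and reveal the vectors in that order. Given its predecessors, each vector is rare with probability at most $\beta$. Hence
\[
\E\,\beta^{-N_\pi}\le(1+\beta\cdot\beta^{-1})^n=2^n.
\]
By convexity, $\beta^{-\overline N}$ is at most the average of $\beta^{-N_\pi}$ over $\pi$. So $\E\,\beta^{-\overline N}\le2^n$, and~\eqref{eq:tail} follows from Markov's inequality.

Finally, $2\Delta\delta^2\le4r$ and $2(r+1)\le4r\le1/\delta$. Thus
\[
2\beta^{\delta^2}\le2(r+1)\,\delta^{-4r}\eta^{\delta^2}\le\delta^{-5r}\eta^{\delta^2}.
\]
The theorem follows from~\eqref{eq:tail} and Proposition~\ref{prop:det}.
\end{proof}

\section{From nearly full rank to full rank}\label{sec:span}

In this section $\eps\in(0,1)$ and $\delta=\eps/(8r)$. With this choice,
\[
4r\delta n=\eps n/2,\qquad \eta_0(r,\eps)=\delta^{8r/\delta^2},\qquad n_0(r,\eps)=r/\delta^4 .
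\]

\begin{theorem}\label{thm:span}
Let $n\ge r/\delta^4$, $1\le k\le n$ and $0<\eta<1$. Let $W$ be a $(k+\eps n)$-spanning configuration in a space $M$ of dimension at most $r$. If $v_1,\dots,v_n$ are independent samples from an $\eta$-spread distribution on $\F^k$, then
\[
\Pr\big[\cS_{[n]}\ne\F^k\otimes M\big]\le\big(\delta^{-6r}\eta^{\delta^2}\big)^n .
\]
\end{theorem}

\begin{proof}
We use twice that, for every subspace $Q$ and every $j$,
\begin{equation}\label{eq:term}
d_j-\dim(W_j\cap Q)\le\dim(M/Q).
\end{equation}
Let $t=\lfloor\eps n\rfloor\ge1$. Suppose $\cS_{[n]}\ne\F^k\otimes M$. Then $Q=\{w\in M:\F^k\otimes w\subseteq\cS_{[n]}\}$ is a proper subspace. By the spanning condition and~\eqref{eq:term}, at least $k+\eps n\ge t$ indices satisfy $W_j\not\subseteq Q$. So for some $B\subseteq[n]$ of size $t$, the following event occurs:
\[
\mathcal E_B:\qquad \F^k\otimes W_j\not\subseteq\cS_{[n]}\quad\text{for all }j\in B.
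\]

Fix $B$. By~\eqref{eq:term}, replacing $W_j$ by $0$ for $j\in B$ leaves a $k$-spanning configuration. Theorem~\ref{thm:rank} shows that $\cS_{[n]\setminus B}$ has codimension at most $\eps n/2$, except with probability $(\delta^{-5r}\eta^{\delta^2})^n$.

Reveal the vectors outside $B$ first, and then those in $B$ one at a time. Let $\cS$ be the span accumulated just before $j\in B$ is revealed. Call this step \emph{wasted} if $\F^k\otimes W_j\not\subseteq\cS$ but $v_j\otimes W_j\subseteq\cS$. When $\F^k\otimes W_j\not\subseteq\cS$, the set $\{x:x\otimes W_j\subseteq\cS\}$ is a proper subspace of $\F^k$. So each step is wasted with conditional probability at most $\eta$.

On $\mathcal E_B$, every step in $B$ is wasted or increases the dimension, and the final span is proper. If the codimension was at most $\eps n/2$ before these steps, then at least $t-(\eps n/2-1)\ge\eps n/2$ of them are wasted. This has probability at most $2^n\eta^{\eps n/2}\le2^n\eta^{\delta^2n}$.

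Summing over $B$, the failure probability is at most
\[
2^n\Big(\big(\delta^{-5r}\eta^{\delta^2}\big)^n+2^n\eta^{\delta^2n}\Big)
\le\big(4\delta^{-5r}\eta^{\delta^2}\big)^n\le\big(\delta^{-6r}\eta^{\delta^2}\big)^n.\qedhere
\]
\end{proof}

We combine the two theorems in the form that the applications need.

\begin{corollary}\label{cor:master}
Consider an $(r,\eps)$-admissible random puncturing with columns $v_1,\dots,v_n$, and let $\kappa=k+\eps n$. Let $\cW$ be a fixed family of at most $(8r)^{rn}$ configurations, each in a space of dimension at most $r$. With probability at least $1-2^{-n}$, the columns span $\F^k$ and every $W\in\cW$ satisfies
\begin{enumerate}
\item $\dim\cS(W)\ge\rho_k(W)-\eps n/2$, and
\item $\F^k\otimes Q_\kappa(W)\subseteq\cS(W)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose first that the columns are sampled with replacement. They are then independent and $\eta_0$-spread, where $\eta_0^{\delta^2}=\delta^{8r}$.

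For a fixed $W$, item (1) fails with probability at most $\delta^{3rn}$ by Theorem~\ref{thm:rank}. The configuration $(W_j\cap Q_\kappa(W))_j$ is $\kappa$-spanning in $Q_\kappa(W)$ by Lemma~\ref{lem:split}. So item (2) fails with probability at most $\delta^{2rn}$ by Theorem~\ref{thm:span}. The configuration $(\F,\dots,\F)$ in $\F$ is $\kappa$-spanning because $\kappa\le n$. So the columns fail to span with probability at most $\delta^{2rn}$. Since $|\cW|\le\delta^{-rn}$, the total failure probability is at most $3\delta^{rn}\le3\cdot8^{-n}$.

Sampling without replacement amounts to conditioning on the $n$ chosen positions being distinct. For $N\ge n$ this event has probability at least $n!/n^n\ge e^{-n}$. In both models the failure probability is therefore at most $3(e/8)^n$, which is at most $2^{-n}$ because $n\ge3$.
\end{proof}

In the remaining proofs we specify a family $\cW$ and assume that the conclusions of Corollary~\ref{cor:master} hold for it. In particular $C$ has dimension $k$. We keep the notation $\kappa=k+\eps n$.

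\section{Higher order MDS codes and tensor codes}\label{sec:mds}

The translations into configurations in this section are those of~\cite{BGM22}.

\begin{proof}[Proof of Theorem~\ref{thm:mds}]
Given $A_1,\dots,A_\ell$, let $W_j=\Span\{e_i:j\in A_i\}\subseteq\F^\ell$. Let $W'_j$ be the image of $W_j$ in $\F^\ell/\langle(1,\dots,1)\rangle$. Let $\cW$ consist of all configurations $W$ and $W'$ obtained in this way. There are at most $2\cdot2^{\ell n}\le(8\ell)^{\ell n}$ of them.

For any $k\times n$ matrix $V$ we have $\cS(W)=V_{A_1}\oplus\dots\oplus V_{A_\ell}$. The space $\cS(W')$ is its image modulo the diagonal $\{(x,\dots,x)\}$. Hence
\[
\dim(V_{A_1}\cap\dots\cap V_{A_\ell})=\dim\cS(W)-\dim\cS(W').
\]
Each term on the right is at most its generic value, because specialization cannot increase rank. The generic values are at most $\rho_k(W)$ and $\rho_k(W')$ by Proposition~\ref{prop:upper}. By Corollary~\ref{cor:master}(1), each term is therefore at least its generic value minus $\eps n/2$. So the difference is within $\eps n/2$ of its generic value.
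\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Let $g_1,\dots,g_m\in M=\F^{\dim C_\col}$ be the columns of a generator matrix of $C_\col$. For an erasure pattern $E\subseteq[m]\times[n]$, put
\[
W_j=\Span\{g_i:(i,j)\notin E\}.
\]
Let $\cW$ be the family of these configurations. It has at most $2^{mn}$ members, and $\dim M\le m$.

A linear code corrects a pattern exactly when the unerased columns of its generator matrix have full rank. So the tensor product of $C_\col$ with a row code corrects $E$ exactly when $\cS(W)$, formed from the columns of that row code, is the whole space.

Suppose $C_\col\otimes C'$ corrects $E$, where $C'$ has dimension $k'\ge\kappa$. Proposition~\ref{prop:upper} gives $\rho_{k'}(W)\ge k'\dim M$. So $W$ is $k'$-spanning, hence $\kappa$-spanning, and $Q_\kappa(W)=M$. By Corollary~\ref{cor:master}(2), the columns of $C$ satisfy $\cS(W)=\F^k\otimes M$. Thus $C_\col\otimes C$ corrects $E$.
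\end{proof}

\section{List decoding and list recovery}\label{sec:list}

\subsection{Reduction to sparse configurations}

An \emph{$s$-labeling} is a map $\lambda:\{0,\dots,L\}\times[n]\to\{0,1,\dots,s\}$. Write $i\sim_ji'$ if $\lambda(i,j)=\lambda(i',j)\ne0$. Codewords $c_0,\dots,c_L$ \emph{respect} $\lambda$ if $c_i$ and $c_{i'}$ agree at position $j$ whenever $i\sim_ji'$.

Let $M=\{w\in\F^{\{0,\dots,L\}}:\sum_iw_i=0\}$, which has dimension $L$. To $\lambda$ we associate the configuration
\[
W^\lambda_j=\Span\{e_i-e_{i'}:i\sim_ji'\}\subseteq M .
\]

\begin{lemma}\label{lem:points}
Suppose that $W^\lambda$ satisfies item (2) of Corollary~\ref{cor:master}, and that distinct codewords $c_0,\dots,c_L\in C$ respect $\lambda$. Then there are a space $\overline M$, a $\kappa$-sparse configuration $\overline W$ in it, and distinct points $x_0,\dots,x_L\in\overline M$ such that $x_i-x_{i'}\in\overline W_j$ whenever $i\sim_ji'$.
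\end{lemma}

\begin{proof}
Let $Q_*=Q_\kappa(W^\lambda)$ and $\overline M=M/Q_*$. Let $\overline W_j$ and $x_i$ be the images of $W^\lambda_j$ and $e_i-e_0$. Sparsity holds by Lemma~\ref{lem:split}, so only distinctness needs proof.

Let $f_i\in\F^k$ be the message of $c_i$. The linear functional on $\F^k\otimes M$ given by
\[
v\otimes w\mapsto\sum_iw_i\langle f_i,v\rangle
\]
vanishes on $\cS(W^\lambda)$, because the codewords respect $\lambda$. So it vanishes on $\F^k\otimes Q_*$. If $e_i-e_{i'}\in Q_*$, it follows that $f_i=f_{i'}$, and hence $i=i'$.
\end{proof}

Sparsity is the defining inequality of a subspace design. From here on we follow known arguments for subspace design codes, and include them for completeness.

\subsection{List decoding}

The next argument is due to Chen and Zhang~\cite{CZ25}.

\begin{lemma}\label{lem:cz}
Let $\overline W$ be $\kappa$-sparse in $\overline M$, and let $X\subseteq\overline M$ be finite and nonempty. For each $j$, let $X_j\subseteq X$ be contained in one coset of $\overline W_j$. Then
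\[
\sum_j(|X_j|-1)^+\le\kappa(|X|-1).
\]
\end{lemma}

\begin{proof}
We use induction on $|X|$, the case $|X|=1$ being trivial. Let the affine span of $X$ have direction space $Q$, of dimension $d\ge1$. Choose affinely independent $z_0,\dots,z_d\in X$. Let $P_h$ be the set of points of $X$ that lie in the affine span of $z_0,\dots,z_h$ but not in that of $z_0,\dots,z_{h-1}$. Then $P_0,\dots,P_d$ partition $X$ into nonempty proper subsets, and points taken from distinct parts are affinely independent.

If $X_j$ meets $t_j$ parts, then $(t_j-1)^+\le\dim(\overline W_j\cap Q)$. Also
\[
(|X_j|-1)^+=(t_j-1)^++\sum_{h=0}^d(|X_j\cap P_h|-1)^+.
\]
Sum over $j$, using sparsity for the first term and induction for the others. The total is at most
\[
\kappa d+\kappa\sum_h(|P_h|-1)=\kappa(|X|-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Let $\cW$ consist of the configurations $W^\lambda$ of all $1$-labelings. There are at most $2^{(L+1)n}\le(8L)^{Ln}$ of them.

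Given $y$ and distinct $c_0,\dots,c_L$, set $\lambda(i,j)=1$ exactly when $c_i$ agrees with $y$ at position $j$. Take the points $x_i$ of Lemma~\ref{lem:points} and let $X_j=\{x_i:\lambda(i,j)=1\}$. By Lemma~\ref{lem:cz},
\[
\sum_{i=0}^L\dist(c_i,y)=\sum_{j=1}^n(L+1-|X_j|)\ge Ln-\sum_{j=1}^n(|X_j|-1)^+\ge L(n-\kappa).\qedhere
\]
\end{proof}

\subsection{List recovery}

We first bound the dimension of the list and then prune it, in the manner of~\cite{KRSW18}. We have not optimized the list size; sharper bounds for subspace designs are in~\cite{BCDZ25b}.

\begin{proof}[Proof of Theorem~\ref{thm:lr}]
Let $\cW$ consist of the configurations $W^\lambda$ of all $s$-labelings. Since $s+1\le L$, there are at most $L^{(L+1)n}\le(8L)^{Ln}$ of them.

Suppose that $L+1$ distinct codewords each meet the lists $Y_j$ in at least $k+2\eps n=\kappa+\eps n$ positions. In particular $\kappa+\eps n\le n$. Number the elements of each $Y_j$ starting from $1$. Let $\lambda(i,j)$ be the number of the $j$-th symbol of $c_i$, or $0$ if that symbol is not in $Y_j$. Take the points $x_0,\dots,x_L$ of Lemma~\ref{lem:points}, and call $\lambda(i,j)$ the label of $x_i$ at $j$.

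\emph{The points span a small affine space.} Take $d+1$ affinely independent points among them, with direction space $Q$. If $a_j$ of these have a nonzero label at $j$, then $\dim(\overline W_j\cap Q)\ge a_j-s$. Sparsity gives
\[
(d+1)(\kappa+\eps n)-sn\le\kappa d,
\]
and so $d<s/\eps$.

\emph{Pruning.} Let $X$ be any subset of the points whose affine span has dimension $d\ge1$ and direction space $Q$. By sparsity, the number of $j$ with $\dim(\overline W_j\cap Q)>(1-\eps/2)d$ is at most
\[
\frac{\kappa}{1-\eps/2}\le\kappa+\frac{\eps n}{2},
\]
where we used $\kappa+\eps n/2\le n$. So each point of $X$ has a nonzero label at $\eps n/2$ or more of the other positions. By averaging, at one of those other positions some nonzero label is shared by at least $\eps|X|/(2s)$ points of $X$. These points have an affine span of dimension at most $(1-\eps/2)d$.

Start with all $L+1$ points and repeat the pruning step. After at most $t=\lceil(2/\eps)\ln(s/\eps)\rceil$ steps the dimension is less than $1$, so a single point remains. Hence
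\[
L+1\le(2s/\eps)^t\le(2s/\eps)^{1+(2/\eps)\ln(s/\eps)},
\]
which contradicts the definition of $L$.
\end{proof}

\end{document}
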